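# When is Ontology-Mediated Querying in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query (OMQ) may use symbols that the ontology derives but the data cannot contain. Barceló, Feier, Lutz and Pieris showed that bounded tree width modulo equivalence makes OMQs based on $\mathcal{ELHI}_\bot$ fixed-parameter tractable. They asked whether it also yields polynomial time for $\mathcal{EL}$ in the presence of such hidden symbols. We show that it does not, unless P = NP. We then determine, for unions of conjunctive queries and three families of ontologies, for which ontologies and hidden symbols it does. The decisive condition is a disjunction property that we call convexity. Without convexity, every nontrivial problem in NP is polynomially equivalent to evaluating a class of OMQs of bounded tree width modulo equivalence, and preprocessing the query does not restore tractability unless NP ⊆ P/poly. With convexity, evaluating such classes takes polynomial time in combined complexity for $\mathcal{ELH}^{dr}_\bot$, and for $\mathcal{ELHI}_\bot$ without existential conclusions. For a fixed $\mathcal{ELHI}_\bot$-ontology of finite depth with local derivations, the convex case is equivalent to a finite-domain constraint satisfaction problem, and every such problem arises.

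## I. Introduction

An ontology-mediated query (OMQ) consists of an ontology, a data schema and a query, usually a conjunctive query (CQ) or a union of CQs (UCQ). The schema lists the symbols that may occur in the data. The ontology and the query can use further symbols, which we call *hidden*. Supplying this extra vocabulary is one of the main purposes of an ontology.

For CQs of bounded arity without an ontology, Grohe [14], building on [11], proved that three properties of a recursively enumerable class coincide unless FPT = W[1]: evaluation in polynomial time, fixed-parameter tractability, and bounded tree width modulo equivalence. Barceló, Feier, Lutz and Pieris [1] lifted the equivalence of the last two to OMQs based on the description logic $\mathcal{ELHI}_\bot$. They added polynomial time for the fragment $\mathcal{ELH}^{dr}_\bot$, provided that no symbol is hidden. Their first open problem is whether this proviso can be dropped, even for $\mathcal{EL}$ and CQs. They also ask about polynomial time in the presence of inverse roles. The parameterized result has since been extended to guarded existential rules [2], [13]. To our knowledge, the questions about polynomial time have remained open.

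We answer the first question negatively and then locate the boundary. A *specification* is an ontology together with its set of hidden symbols. It is *convex* if, whenever a CQ implies a disjunction of two UCQs, on each database one of the two covers all answers to the CQ. Specifications that hide nothing are convex. The two inclusions $B_0\sqsubseteq A$ and $B_1\sqsubseteq A$, with $A$ hidden, are not. Call a class of OMQs *tree-like* if it has bounded tree width modulo equivalence. We prove the following.

1. For one fixed $\mathcal{EL}$-specification and one fixed database, evaluating CQs that are equivalent to a CQ of tree width 1 is NP-complete (Section III).
2. Over every non-convex $\mathcal{ELHI}_\bot$-specification, tree-like classes of UCQs represent all nontrivial problems in NP. Preprocessing the query into a representation of polynomial size does not restore tractability unless NP ⊆ P/poly (Section IV).
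3. Over convex specifications, tree-like classes can be evaluated in polynomial time if the ontology is in $\mathcal{ELH}^{dr}_\bot$, or is in $\mathcal{ELHI}_\bot$ and has no existential conclusions. Here the ontology is part of the input (Section V).
4. Fix a convex specification whose $\mathcal{ELHI}_\bot$-ontology is *bounded*, meaning that it has finite depth and local derivations. For every large enough width, evaluation is equivalent to a finite-domain constraint satisfaction problem (CSP), and it is in PTime or NP-hard. Every finite-domain CSP arises, up to polynomial-time equivalence (Section VI).

Thus, within $\mathcal{ELH}^{dr}_\bot$ and assuming FPT ≠ W[1], Grohe's theorem for UCQs holds for exactly the convex specifications. Over any other specification, identifying the polynomial-time classes would mean identifying the polynomial-time problems in NP. By Ladner's theorem [16], there are then NP-intermediate classes.

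The closest precedent for Point 2 is due to Chen [10]. He showed that existential positive sentences equivalent to sentences with a bounded number of variables are NP-hard to evaluate and, unless the polynomial hierarchy collapses, not compilable in the sense of [9]. His sentences nest disjunction below conjunction, whereas we must extract the disjunction from an arbitrary non-convex specification. Convexity is a relative of the Sagiv–Yannakakis property of UCQs [20]. Other disjunction properties govern the *data* complexity of ontologies with disjunction [19] or closed predicates [17]. The latter work also speaks of convexity, and it duplicates constants to expose a disjunction, as we do in Lemma 2.

Our algorithms use the existential pebble game of [11], which was applied to constraints in [3] and to OMQs in [1], together with fork elimination as in [18]. Without hidden symbols, the correctness proof in [1] treats the query itself as a database. That is no longer possible here, and most of our work goes into constructing a substitute.

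## II. Preliminaries

***Databases and Queries.*** A *database* is a finite non-empty structure over concept names (unary) and role names (binary). Its elements are *constants*. A *role* is a role name $r$ or its inverse $r^-$, and $r^-(a,b)$ means $r(b,a)$. We allow isolated constants. Over the cofinite schemas used below this does not affect equivalence of OMQs, since such a constant can be labelled with an unused concept name.

A CQ $p(\mathbf x)$ is a finite structure with a tuple $\mathbf x$ of *answer variables*, possibly with repetitions. Its other variables are *quantified*. A *match* is a homomorphism from $p$. We call $p$ *rooted* if every variable is connected to an answer variable. The *tree width* of $p$ is that of its Gaifman graph restricted to the quantified variables. A $\mathrm{UCQ}_k$ is a union of CQs of tree width at most $k$, where always $k\ge1$. A *ditree* is a tree whose edges point away from the root, with multi-edges allowed.

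***Ontologies.*** An $\mathcal{ELHI}_\bot$-ontology $\mathcal O$ is a finite set of inclusions $C\sqsubseteq C'$, $C\sqsubseteq\bot$ and $r\sqsubseteq s$. Here $r,s$ are roles, and concepts are built from $\top$ and concept names by $\sqcap$ and $\exists r.C$. All ontologies in this paper are of this kind. In $\mathcal{ELH}^{dr}_\bot$, inverse roles occur only as the left-hand sides of range restrictions $\exists r^-.\top\sqsubseteq C$. We call $\mathcal O$ *flat* if no right-hand side contains $\exists$.

Let $\mathsf{sig}(\mathcal O)$ be the set of symbols of $\mathcal O$, and $\mathsf{sub}(\mathcal O)$ its set of subconcepts other than $\bot$. The *type* $\mathsf{tp}(d)$ of an element is the set of concepts in $\mathsf{sub}(\mathcal O)$ that it satisfies. We view concepts as unary CQs.

***The Chase.*** Let $D$ be consistent with $\mathcal O$. Its *chase* $\mathsf{ch}(D)$ is obtained by applying each inclusion once wherever its left-hand side becomes true. The new elements are *anonymous*. Types of constants are taken in the chase, and $p(D)$ is the set of tuples of constants that satisfy $p$ in $\mathsf{ch}(D)$. We use the following standard facts.

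* **(C1)** $\mathsf{ch}(D)$ is a model of $\mathcal O$. A database with a homomorphism to a model of $\mathcal O$ is consistent, and the homomorphism extends to its chase.
* **(C2)** The anonymous elements form finitely branching trees, one rooted at each constant. They carry no loops and only symbols of $\mathcal O$. A fact with an anonymous element lies within one tree. A binary fact on constants follows from one fact of $D$ by role inclusions. For $\mathcal{ELH}^{dr}_\bot$, the trees are ditrees.
* **(C3)** If constants $a,b$ of any two chases satisfy $\mathsf{tp}(a)\subseteq\mathsf{tp}(b)$, then the tree of $a$ has a depth-preserving homomorphism to the tree of $b$. Here the root carries only its concept names from $\mathcal O$.
* **(C4)** Call a fact $s(d,e)$ *compatible* with a model if $\exists s.C\in\mathsf{sub}(\mathcal O)$ and $C\in\mathsf{tp}(e)$ imply $\exists s.C\in\mathsf{tp}(d)$, and the same holds for $s^-(e,d)$. Adding a set of compatible facts that is closed under the role inclusions yields a model with the same types. So does identifying elements of equal type.

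Fact (C3) follows by induction on chase steps, and (C4) by induction on concepts.

The ontology is *bounded* if there is a $d$ such that, for all consistent $D$:

* **(B1)** $\mathsf{ch}(D)$ has a homomorphism, fixing the constants, to its restriction $\mathsf{ch}_d(D)$ to depth at most $d$;
* **(B2)** every constant has the same type in some connected subdatabase of $D$ with at most $d$ constants.

Examples are non-recursive ontologies, and DL-Lite ontologies of finite depth in the sense of [4] that lie within $\mathcal{ELHI}_\bot$.

***Pebble Games.*** A *$k$-strategy* for $p(\mathbf x)$ on $(B,\mathbf a)$ is a non-empty family of partial homomorphisms from $p$ to $B$. Each member sends $\mathbf x$ to $\mathbf a$ and is defined on at most $k+1$ quantified variables. The family is closed under dropping quantified variables, and each member with at most $k$ of them extends, within the family, to any further variable. For fixed $k$, the greatest $k$-strategy, if there is one, can be computed in polynomial time [11]. It contains the restrictions of every match that sends $\mathbf x$ to $\mathbf a$. Let $\mathsf{val}(y)$ be the set of values that its members give to $y$.

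A *$k$-cover* of $p(\mathbf x)$ is a CQ $u(\mathbf x)$ of tree width at most $k$ with a homomorphism $\pi:u\to p$ that fixes $\mathbf x$ and keeps quantified variables quantified. Following the strategy along a tree decomposition of $u$ gives the following.

* **(P)** For every variable $v$ of $u$ and every $b\in\mathsf{val}(\pi(v))$, some match of $u$ in $B$ sends $\mathbf x$ to $\mathbf a$, $v$ to $b$, and each $w$ into $\mathsf{val}(\pi(w))$.

***Ontology-Mediated Queries.*** An OMQ is a triple $Q=(\mathcal O,\mathbf S,q)$, where $\mathbf S$ is a set of symbols and $q$ is a UCQ. For a database $D$ over $\mathbf S$, we have $Q(D)=q(D)$ if $D$ is consistent. Otherwise every tuple is an answer. We call $Q$ *$\mathrm{UCQ}_k$-equivalent* if it is equivalent to an OMQ over $\mathbf S$ whose query is a $\mathrm{UCQ}_k$. For a class $\mathbf Q$, the problem $\mathrm{Evaluation}(\mathbf Q)$ is to decide, given $Q\in\mathbf Q$, $D$ and $\mathbf a$, whether $\mathbf a\in Q(D)$. Its parameter is $|Q|$.

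**Theorem 1** (Barceló, Feier, Lutz and Pieris [1]).

1. *A $\mathrm{UCQ}_k$-equivalent OMQ $(\mathcal O,\mathbf S,q)$ is equivalent to $(\mathcal O,\mathbf S,q_k)$ for some $\mathrm{UCQ}_k$ $q_k$.*
2. *Unless FPT = W[1], a recursively enumerable class of OMQs is fixed-parameter tractable iff, for some $k$, all its members are $\mathrm{UCQ}_k$-equivalent.*
3. *For fixed $k$, evaluation in $(\mathcal{ELH}^{dr}_\bot,\mathrm{UCQ}_k)$ is in PTime (see also [5]).*
4. *If $q_k$ is a $\mathrm{UCQ}_k$ and $\mathbf c\in q_k(F)$, then $\mathbf c\in q_k(F')$ for some $k$-cover $F'$ of $(F,\mathbf c)$.*

Point 4 is the lemma on $k$-unravelings in the appendix of [1], combined with compactness.

## III. Hidden Symbols and Convexity

A *specification* is a pair $(\mathcal O,H)$ with $H\subseteq\mathsf{sig}(\mathcal O)$. Its schema $\mathbf S_H$ consists of all symbols outside $H$, which we call *visible*. From now on, databases use only visible symbols. Let $\mathbf Q_k(\mathcal O,H)$ be the class of $\mathrm{UCQ}_k$-equivalent OMQs $(\mathcal O,\mathbf S_H,q)$.

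Under our convention on isolated constants, this covers an arbitrary schema $\mathbf S$. One deletes the disjuncts that use a symbol outside $\mathbf S\cup\mathsf{sig}(\mathcal O)$ and sets $H=\mathsf{sig}(\mathcal O)\setminus\mathbf S$. Note that fresh symbols are visible and, in a chase, hold only on constants.

### A. The Open Problem

**Theorem 2.** *There is a specification with an $\mathcal{EL}$-ontology for which evaluating Boolean CQs that are equivalent, as OMQs, to a CQ of tree width 1 is NP-complete. Hardness holds for a fixed database.*

**Proof.** Fix an oriented tree $T$ such that deciding $G\to T$ for a given digraph $G$ is NP-complete [15], [6]. We may assume that $G$ maps to a directed path, as this is necessary and easy to test. Hide $A$ and $U$, and take the inclusions
$$C_v\sqsubseteq A,\qquad C_u\sqcap\exists r.C_v\sqsubseteq U,\qquad U\sqsubseteq A\sqcap\exists r.U,$$
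the first for all vertices $v$ of $T$ and the second for all pairs $(u,v)$ that are not edges. Let $p_G$ be the Boolean CQ that has the edges of $G$ as $r$-atoms and $A$ on every variable. Consider $q=p_G\wedge p_T$, with disjoint variables.

If $G\to T$, then $q$ is equivalent to $p_T$. Otherwise it is equivalent to $\exists x\,U(x)$. Indeed, an instance of $U$ starts an infinite $r$-path of instances of $A$, where $q$ matches. If $U$ is empty, then every instance of $A$ carries some $C_v$. Choosing one for each maps these instances homomorphically to $T$, so $q$ has no match.

On the database $T$ with each $v$ labelled $C_v$, the concept $U$ is empty, and $q$ holds iff $G\to T$. Membership in NP follows from Lemma 6 below. ∎

### B. The Classification

**Definition 1.** A specification is *convex* if the following holds for all CQs $p$ and UCQs $q_0,q_1$ of the same arity. If $p(D)\subseteq q_0(D)\cup q_1(D)$ for all consistent $D$, then each consistent $D$ satisfies $p(D)\subseteq q_0(D)$ or $p(D)\subseteq q_1(D)$.

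**Example 1.** Take $\mathcal O=\{B_0\sqsubseteq A,\ B_1\sqsubseteq A\}$ and $H=\{A\}$. Then $A(x)$ implies $B_0(x)\vee B_1(x)$, and the database $\{B_0(a),B_1(b)\}$ refutes convexity. Adding $B_0\sqsubseteq B_1$ restores it, by the next proposition.

**Proposition 1.** *A specification is convex if each hidden symbol has, in all chases, the same extension as some CQ over the visible symbols. In particular, it is convex if $H=\emptyset$.*

**Proof.** Let $p$ imply $q_0\vee q_1$, and let $\mathbf a_0,\mathbf a_1\in p(D)$. Then $p$ has a match in $\mathsf{ch}(D)\times\mathsf{ch}(D)$ at the tuple $\mathbf c$ that pairs $\mathbf a_0$ with $\mathbf a_1$. For each hidden fact in its image, the defining CQ holds in both factors and hence in the product. So finitely many elements and visible facts of the product form a database $E$ with $\mathbf c\in p(E)$. It is consistent, since the projections map it to $\mathsf{ch}(D)$. Now $\mathbf c\in q_i(E)$ for some $i$, and the projections give $\mathbf a_0,\mathbf a_1\in q_i(D)$. Hence we cannot have both $\mathbf a_0\notin q_0(D)$ and $\mathbf a_1\notin q_1(D)$. ∎

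A specification is *NP-universal* if there is a $k$ with the following property. For each language $L\in\mathrm{NP}$ that is neither empty nor the set of all words, some polynomial-time decidable class $\mathbf Q\subseteq\mathbf Q_k(\mathcal O,H)$ has $\mathrm{Evaluation}(\mathbf Q)$ polynomial-time many-one equivalent to $L$.

A class is *tractable after preprocessing* if each of its OMQs $Q$ can be assigned a string $Q^*$ of polynomial length such that $\mathbf a\in Q(D)$ is decidable in polynomial time from $Q^*$, $D$ and $\mathbf a$. No bound is placed on the time needed to find $Q^*$.

**Theorem 3.** *Let $(\mathcal O,H)$ be a specification.*

1. *If it is not convex, then it is NP-universal. Moreover, for some $k$, the class $\mathbf Q_k(\mathcal O,H)$ is not tractable after preprocessing unless NP ⊆ P/poly.*
2. *If it is convex and $\mathcal O$ is in $\mathcal{ELH}^{dr}_\bot$ or flat, then $\mathrm{Evaluation}(\mathbf Q_k(\mathcal O,H))$ is in PTime for every $k$. For each $k$, a single polynomial-time algorithm handles all such specifications.*
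3. *If it is convex and $\mathcal O$ is bounded, then every $\mathbf Q_k(\mathcal O,H)$ is tractable after preprocessing. There is a finite structure $\mathfrak B$ such that, for all large $k$, evaluation is polynomial-time Turing equivalent to $\mathrm{CSP}(\mathfrak B)$. If $\mathfrak B$ has a Siggers polymorphism, evaluation is in PTime for every $k$. Otherwise the specification is NP-universal.*

Here $\mathrm{CSP}(\mathfrak B)$ asks whether a given finite structure maps to $\mathfrak B$. A Siggers polymorphism is a homomorphism $s:\mathfrak B^4\to\mathfrak B$ satisfying $s(a,r,e,a)=s(r,a,r,e)$. By the theorem of Bulatov [7] and Zhuk [22], $\mathrm{CSP}(\mathfrak B)$ is in PTime if such a polymorphism exists, and NP-complete otherwise.

Since FPT ≠ W[1] implies P ≠ NP, Theorems 1 and 3 give the following.

**Corollary 1.** *Assume FPT ≠ W[1], and consider a set of specifications whose ontologies are in $\mathcal{ELH}^{dr}_\bot$ or flat. The following are equivalent:*

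1. *all specifications in the set are convex;*
2. *for recursively enumerable classes of OMQs over these specifications, PTime evaluation, fixed-parameter tractability and bounded tree width modulo equivalence coincide.*

The polynomial-time theorem of [1] is the case $H=\emptyset$.

### C. Two Consequences of Convexity

Write $(I,\mathbf c)\preceq_m(J,\mathbf a)$ if every substructure of $I$ induced by $\mathbf c$ and at most $m$ further elements has a homomorphism to $J$ that sends $\mathbf c$ to $\mathbf a$. This relation is transitive. It transfers CQs with at most $m$ quantified variables from $\mathbf c$ to $\mathbf a$, and so it transfers the concepts in $\mathsf{sub}(\mathcal O)$ when $m\ge|\mathcal O|$.

**Lemma 1.** *Assume convexity, and let $\mathbf a_1,\dots,\mathbf a_n\in p(D)$ with $n\geq1$. For every $m$ there are a consistent $E$ and $\mathbf c\in p(E)$ such that $(\mathsf{ch}(E),\mathbf c)\preceq_m(\mathsf{ch}(D),\mathbf a_i)$ for all $i$.*

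We call $(E,\mathbf c)$ an *$m$-meet* of these answers.

**Proof.** Let $n=2$, and let $\Sigma$ be the set of symbols of $\mathcal O$, $D$ and $p$. Let $q_i$ be the union of the finitely many CQs over $\Sigma$ with at most $m$ quantified variables that $\mathbf a_i$ does not satisfy. By convexity, some answer $\mathbf c$ to $p$ on some consistent $E$ satisfies neither $q_1$ nor $q_2$. After deleting the facts of $E$ that use symbols outside $\Sigma$, this is an $m$-meet.

For larger $n$, take an $m$-meet $(E,\mathbf c)$ of the first $n-1$ answers, and then an $m$-meet of $\mathbf c$ and $\mathbf a_n$ in the disjoint union $E\uplus D$. It works by transitivity. ∎

The second lemma lets us move part of a match from anonymous elements to constants.

**Lemma 2.** *Assume convexity. Let $\mathbf a\in p(D)$ for a CQ $p(\mathbf x)$, and let $r(z,z')$ be an atom of $p$, with $r$ a role. Suppose that*

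1. *some match of $p$ in $\mathsf{ch}(D)$ sends $\mathbf x,z,z'$ to constants, and*
2. *for some $x$ in $\mathbf x$, every match in any chase that sends $\mathbf x$ to constants sends $z$ into the tree of the image of $x$.*

*Then for every $m$ there are a consistent $E$ and a match $f$ of $p$ in $\mathsf{ch}(E)$ that sends $\mathbf x,z,z'$ to constants and satisfies $(\mathsf{ch}(E),f(\mathbf x))\preceq_m(\mathsf{ch}(D),\mathbf a)$.*

**Proof.** Let $D'$ have constants $(b,1)$ and $(b,2)$ for each constant $b$ of $D$, and all facts that project to facts of $D$. It maps to $D$ and contains two disjoint copies of $D$. Let $p'(\mathbf x^1\mathbf x^2)$ consist of two disjoint copies of $p$ and the atoms $r(z^1,z'^2)$ and $r(z^2,z'^1)$.

There are two answers to $p'$ on $D'$. In the first, both copies of $p$ follow the same match for $\mathbf a$ in the first copy of $D$. In the second, copy $i$ of $p$ follows the match from Condition 1 in copy $i$ of $D$; the two extra atoms hold by (C2). Let $f$ be a match of $p'$ that witnesses an $m$-meet of these answers.

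The second answer separates $x^1$ from $x^2$, so $f(x^1)\ne f(x^2)$. By Condition 2, $f(z^1)$ and $f(z^2)$ lie in different trees. Each $f(z'^j)$ shares a fact with both, so it is a constant. For some $i$, the element $f(z^i)$ lies outside the tree of $f(z'^1)$, so it is a constant too. The restriction of $f$ to copy $i$ is the required match. ∎

## IV. Non-Convex Specifications

This section proves Point 1 of Theorem 3. A *switch* for a decision problem $P$ consists of a Boolean CQ $q_*$, a non-empty Boolean UCQ $\mathit{err}$, a consistent database on which $q_*$ holds and $\mathit{err}$ fails, and a polynomial-time map from instances $J$ to Boolean CQs $q_J$ over a fixed finite signature. We require that $q_J\to q_*$ for yes-instances, and that $q_J$ implies $\mathit{err}$ on all consistent databases for no-instances.

**Lemma 3.** *If $P$ has a switch, then it reduces to $\mathrm{Evaluation}(\mathbf Q_k(\mathcal O,H))$ for some $k$. If $P$ is also NP-hard, the specification is NP-universal.*

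**Proof.** The OMQ with query $(q_J\wedge q_*)\vee\mathit{err}$ is equivalent to the one with $q_*\vee\mathit{err}$ for yes-instances, and to the one with $\mathit{err}$ for no-instances. These two fixed OMQs determine $k$, and the database of the switch distinguishes them. This gives the reduction.

Now let $w\mapsto J_w$ reduce $L$ to $P$. Let $Q_w$ be the OMQ for $J_w$ with one redundant disjunct added: the conjunction of a disjunct of $\mathit{err}$ with a path over fresh roles that spells $w$. The class of all $Q_w$ is decidable in polynomial time, and $L$ reduces to its evaluation. Conversely, given $Q_w$ and $D$, evaluate the two fixed OMQs on $D$, which takes polynomial time. If they agree, the answer is known. If they differ, $Q_w$ holds iff $w\in L$. ∎

The next lemma turns any failure of convexity into a binary choice. We repeatedly use one observation. Extending a consistent database by new constants and by facts over fresh symbols preserves consistency, and it does not change which CQs over the old symbols hold at old tuples, including the empty tuple. This is because, over the old symbols, the chase gains only copies of the chase of an isolated constant, and these map into every model.

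**Lemma 4.** *If the specification is not convex, there are unary CQs $\mathit{Bit},T_0,T_1$, a possibly empty Boolean UCQ $\mathit{Err}$, and a consistent database $D_*$ with constants $b_0,b_1$ such that:*

1. *in every chase where $\mathit{Err}$ fails, each element satisfying $\mathit{Bit}$ satisfies $T_0$ or $T_1$;*
2. *in $\mathsf{ch}(D_*)$, $\mathit{Err}$ fails, and $b_i$ satisfies $\mathit{Bit}$ and $T_i$ but not $T_{1-i}$.*

**Proof.** Let $p(\mathbf x)$ imply $q_0\vee q_1$, and let $\mathbf a_i\in p(D)\setminus q_i(D)$ for $i=0,1$. Then $\mathbf x$ is non-empty. Split each disjunct of $q_0$ and $q_1$ into its rooted part and its Boolean connected components. Call a consistent database *clean* if it satisfies none of those components that fail on $D$. Let $\mathcal R$ consist of the rooted parts of the disjuncts all of whose Boolean components hold on $D$.

For clean $E$ and $\mathbf c\in p(E)$, let $\theta(E,\mathbf c)$ be the set of members of $\mathcal R$ that $\mathbf c$ satisfies. These sets are non-empty, and $\theta(D,\mathbf a_0)$ and $\theta(D,\mathbf a_1)$ are disjoint. So at least two of them, say $\theta_i=\theta(E_i,\mathbf c_i)$ for $i=0,1$, are minimal under inclusion.

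Take fresh role names $s_j$, one for each position of $\mathbf x$. For a CQ $t(\mathbf x)$, put
$$\hat t(w)=\exists\mathbf x\,\Big(t(\mathbf x)\wedge\bigwedge_j s_j(w,x_j)\Big).$$
Let $t_\theta$ be the conjunction of $\theta$. Set $\mathit{Bit}=\hat p$ and $T_i=\hat t_{\theta_i}$. The disjuncts of $\mathit{Err}$ are the Boolean components that fail on $D$, and the queries $\exists w\,\hat t_\theta(w)$ for all minimal $\theta\notin\{\theta_0,\theta_1\}$.

Point 1 holds because the $s_j$ lead only to constants and every $\theta(E,\mathbf c)$ contains a minimal set. For Point 2, let $D_*$ be $E_0\uplus E_1$ with new constants $b_i$ linked to $\mathbf c_i$ by the $s_j$. It is clean. The queries $t_\theta$ are rooted, so for minimal $\theta$ the tuple $\mathbf c_i$ satisfies $t_\theta$ iff $\theta=\theta_i$. ∎

**Proof of Theorem 3, Point 1.** Given $\varphi\subseteq[n]^3$, it is NP-complete to decide whether some $\chi:[n]\to\{0,1\}$ is non-constant on every triple in $\varphi$ [21]. Call $\varphi$ *colorable* in that case. Take fresh roles $e_0,\dots,e_3$.

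*Universality.* Let $q_\varphi$ contain $\mathit{Bit}(w_i)$ for $i\in[n]$, and $e_j(z_c,w_{c_j})$ for $c\in\varphi$ and $j=1,2,3$. Let $\mathit{mono}_i(z)$ say that for each $j=1,2,3$ some $e_j$-successor of $z$ satisfies $T_i$. Put
$$\mathit{err}=\mathit{Err}\vee\exists z\,\mathit{mono}_0(z)\vee\exists z\,\mathit{mono}_1(z).$$
Let $q_*$ be the query for the six non-constant triples over $\{0,1\}$.

A coloring of $\varphi$ gives $q_\varphi\to q_*$. A match of $q_\varphi$ in a chase where $\mathit{err}$ fails gives a coloring, by Lemma 4. Finally, add to $D_*$ a constant for each non-constant $\beta\in\{0,1\}^3$, with an $e_j$-edge to $b_{\beta_j}$. On this database $q_*$ holds and $\mathit{err}$ fails. We have a switch, and Lemma 3 applies.

*Preprocessing.* We build one OMQ for each $n$ and let the database choose $\varphi$. Take fresh concept names $L_c$ for $c\in[n]^3$. Let $\mathit{on}(z)$, $\mathit{off}(z)$ and $\mathit{flag}(z)$ say that some $e_0$-successor of $z$ satisfies $T_1$, $T_0$ and $\mathit{Bit}$, respectively. Define two CQs with disjoint variables:

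* $q^{\rm all}$ is $q_{[n]^3}$ extended by $L_c(z_c)$ and $\mathit{on}(z_c)$ for all $c$.
* $q^{\rm tab}$ contains $\mathit{Bit}(v_0)$ and $\mathit{Bit}(v_1)$. For all $c$ and $\beta\in\{0,1\}^3$, it contains $L_c(z_{c,\beta})$ and $e_j(z_{c,\beta},v_{\beta_j})$ for $j=1,2,3$. It also contains $\mathit{flag}(z_{c,\beta})$ if $\beta$ is constant, and $\mathit{on}(z_{c,\beta})$ otherwise.

The query of $Q_n$ is the union of $q^{\rm all}\wedge q^{\rm tab}$ with the *error disjuncts*. These are the disjuncts of $\mathit{Err}$ and, for all $c$ and $i$,
$$\exists z\,\big(L_c(z)\wedge\mathit{on}(z)\wedge\mathit{mono}_i(z)\big)\ \wedge\ \exists z'\,\big(L_c(z')\wedge\mathit{off}(z')\big).\tag{1}$$

For $\chi:[n]\to\{0,1\}$, let $q^\chi$ be $q^{\rm tab}$ extended by $\mathit{on}(z_{c,\chi(c)})$ for all $c$. Its tree width is bounded independently of $n$, since deleting $v_0$ and $v_1$ leaves components of bounded size. Moreover, $q^{\rm all}\wedge q^{\rm tab}$ maps to $q^\chi$.

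Conversely, take a match of $q^{\rm all}\wedge q^{\rm tab}$ in a chase where no error disjunct holds. Choose $\chi$ such that the image of $w_i$ satisfies $T_{\chi(i)}$. If $\chi(c)$ is constant, the first conjunct of (1) holds for some $i$, so the second fails. The image of $z_{c,\chi(c)}$ then satisfies $\mathit{flag}$ but not $\mathit{off}$, and hence satisfies $\mathit{on}$. Thus $q^\chi$ holds. We may therefore replace $q^{\rm all}\wedge q^{\rm tab}$ by the union of all $q^\chi$, and all $Q_n$ are $\mathrm{UCQ}_k$-equivalent for a common $k$.

Let $D_\varphi$ extend $D_*$ by constants $z_{c,\beta}$, each labelled $L_c$ and with an $e_j$-edge to $b_{\beta_j}$. Its $e_0$-edge goes to $b_0$ if $c\in\varphi$ and $\beta$ is constant, and to $b_1$ otherwise. Then $\mathit{Err}$ fails. The first conjunct of (1) fails for $c\in\varphi$, and the second fails for $c\notin\varphi$. The CQ $q^{\rm tab}$ holds, and $q^{\rm all}$ holds iff $\varphi$ is colorable. Hence the strings $Q_n^*$ would be polynomial advice for an NP-complete problem. ∎

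## V. PTime Combined Complexity

This section proves Point 2 of Theorem 3. Throughout, $\mathcal O$ is in $\mathcal{ELH}^{dr}_\bot$ or flat. Consistency is then decidable in polynomial time, so we assume that the input database $D$ is consistent.

### A. Anonymous Parts of Matches

Let $h$ be a match of a CQ $p$ in a chase. A *block* of $h$ is a connected component of the restriction of $p$ to the variables with anonymous image. Flat ontologies have no blocks. Given a block $Z$, pick $y\in Z$ with $h(y)$ of least depth. The variables of $Z$ with image $h(y)$ are its *top* variables. Call a walk in $p$ *descending* if no initial segment has more backward than forward steps.

**Lemma 5.**

1. *$Z$ is the set of variables reachable from $y$ by descending walks.*
2. *Every atom that joins $Z$ to another variable $x$ has the form $r(x,y')$, where $y'$ is a top variable and $h(x)$ is the parent of $h(y)$, a constant.*
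3. *If a match of the atoms within $Z$, in any chase, sends a top variable to an anonymous element, then it sends all of $Z$ to anonymous elements.*

**Proof.** The only predecessor of an anonymous element is its parent, and its successors are its children. So along a descending walk that starts at a variable with anonymous image, a match stays in the subtree of that image. The set $h(Z)$ is connected and hence lies in the subtree of $h(y)$. Thus every walk within $Z$ from a top variable is descending. This gives Points 1 and 3. Point 2 holds because an edge between a constant and an anonymous element leads from a root to its child. ∎

**Lemma 6.** *Given $\mathcal O$, $D$ and a CQ $p$, one can compute in polynomial time a finite structure $B$ that contains the constants of $D$ and satisfies the following:*

1. *$B$ maps to $\mathsf{ch}(D)$ by a homomorphism that fixes the constants;*
2. *every $\mathbf a\in p(D)$ satisfies $p$ in $B$;*
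3. *each non-constant of $B$ has at most one predecessor, has no constant successor, and lies on no directed cycle.*

**Proof.** For flat $\mathcal O$, take $B=\mathsf{ch}(D)$. Otherwise start with the restriction of $\mathsf{ch}(D)$ to the constants. For each variable $y$, let $Z_y$ be the set reachable from $y$ by descending walks. Take $Z_y$ with the atoms that involve it, and merge all their variables outside $Z_y$ into one variable $x$. Then exhaustively merge variables that have a common successor. Keep the result $t_y$ if it is a ditree, rooted at $x$ when $x$ is present.

If $x$ is present, attach a new copy of $t_y$ to each constant that satisfies $t_y(x)$ in $\mathsf{ch}(D)$. If not, add a disjoint copy provided that $t_y$ has a match in $\mathsf{ch}(D)$. All these tests take polynomial time by Point 3 of Theorem 1.

Points 1 and 3 are clear. By Lemma 5, every block of a match is some $Z_y$. The match respects the merges, and $t_y$ is kept, because it is connected and acyclic and no variable has two predecessors. So each block can be redirected to a copy of its $t_y$. This gives Point 2. ∎

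Convexity enters through the next lemma. It says that variables which can be sent to constants one at a time can be sent to constants simultaneously, in a database that small queries cannot distinguish from $D$.

**Lemma 7.** *Assume convexity, and let $\mathbf a\in p(D)$. Let $V$ be the set of variables sent to a constant by at least one match of $p(\mathbf x)$ in $\mathsf{ch}(D)$ with $\mathbf x\mapsto\mathbf a$. For every $m$ there is a consistent $E\supseteq D$ with $(\mathsf{ch}(E),\mathbf a)\preceq_m(\mathsf{ch}(D),\mathbf a)$, and a match in $\mathsf{ch}(E)$ with $\mathbf x\mapsto\mathbf a$ that sends all of $V$ to constants.*

**Proof.** This is trivial for flat $\mathcal O$, so let $\mathcal O$ be in $\mathcal{ELH}^{dr}_\bot$. We may assume $m\ge|\mathcal O|$. Among all databases $E$ as in the statement and all matches $h$ with $\mathbf x\mapsto\mathbf a$, choose a pair that sends the most variables to constants.

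Suppose that some $v\in V$ lies in a block $Z$ of $h$. Since $E\supseteq D$, some match $g$ in $\mathsf{ch}(E)$ sends $v$ to a constant. If $Z$ is a connected component of $p$, replacing $h$ by $g$ on $Z$ contradicts maximality.

Otherwise, let $p_Z(\mathbf y)$ consist of the atoms that involve $Z$, with its variables outside $Z$ as answer variables. By Lemma 5, $h$ sends all of $\mathbf y$ to one constant $a$. By the same lemma, $g$ sends all top variables, and hence all of $\mathbf y$, to constants. Apply Lemma 2 to $p_Z$ and an atom that leads from an answer variable to a top variable. We obtain a database $F$ and a match $f$ of $p_Z$ in $\mathsf{ch}(F)$ such that $\mathbf c=f(\mathbf y)$ satisfies
$$(\mathsf{ch}(F),\mathbf c)\preceq_m(\mathsf{ch}(E),a\cdots a).\tag{2}$$
The match $f$ sends one top variable to a constant, and so by Lemma 5 it sends all of them to constants.

Let $E'$ be $E\uplus F$ with a fact $r(a,e)$ for every $r(c,e)\in F$, where $r$ is a role name and $c$ is in $\mathbf c$. Let $I$ be $\mathsf{ch}(E)\uplus\mathsf{ch}(F)$ with the same facts added and closed under role inclusions. The added facts are compatible. Indeed, $\mathsf{tp}(c)\subseteq\mathsf{tp}(a)$ by (2), and the only relevant subconcept with an inverse role is $\exists r^-.\top$, which $e$ already satisfies. So $I$ is a model of $\mathcal O$ that contains $E'$.

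We have $(I,\mathbf a)\preceq_m(\mathsf{ch}(E),\mathbf a)$, using the identity on $\mathsf{ch}(E)$ and (2) on $\mathsf{ch}(F)$. By (C1) and transitivity, $E'$ is one of the admissible databases. But $f$ on $Z$ together with $h$ elsewhere gives a match in $\mathsf{ch}(E')$ that sends more variables to constants. This is a contradiction. ∎

### B. The Algorithm

On input $Q$, $D$ and $\mathbf a$, treat each disjunct $p(\mathbf x)$ of the query as follows.

1. Compute $B$ as in Lemma 6.
2. Compute the greatest $k$-strategy for $p$ on $(B,\mathbf a)$. If there is none, discard the disjunct.
3. Let $X$ be the set of variables $y$ such that $\mathsf{val}(y)$ contains a constant. If some variable outside $X$ has two distinct predecessors in $p$, merge them and return to Step 2. Otherwise accept.

Reject if all disjuncts are discarded. The running time is polynomial for fixed $k$.

Every match in $B$ with $\mathbf x\mapsto\mathbf a$ sends the variables outside $X$ to non-constants. These have at most one predecessor, so the match survives each merge. Hence the algorithm accepts whenever $\mathbf a\in Q(D)$.

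### C. Soundness

Suppose that the specification is convex, that the query of $Q$ is equivalent to the $\mathrm{UCQ}_k$ $q_k$, and that the algorithm accepts with final CQ $p(\mathbf x)$. We construct a database on which $p$ holds. Then $q_k$ holds on it as well, and we transfer a match of $q_k$ back to $D$.

***The shape of $p$.*** All answer variables belong to $X$. By (P) and Point 3 of Lemma 6, a variable outside $X$ has no successor in $X$ and lies on no directed cycle. It has at most one predecessor. So the variables outside $X$ form ditrees. Each of them hangs below a variable of $X$ or is a connected component of $p$. Those of the second kind hold on $D$, by (P).

For $x\in X$, let $p_x(x)$ consist of the unary atoms and loops at $x$ and the ditrees below $x$. Let $G(\mathbf x)$ be the CQ on $X$ whose atoms are those of $p$ between distinct variables of $X$.

***Choosing types.*** Let $\lambda$ assign a subset of $\mathsf{sub}(\mathcal O)$ to each $x\in X$. For a $k$-cover $(u,\pi)$ of $G$ and a number $m$, a *$\lambda$-realization of $(u,m)$* consists of

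* a consistent $E$ with $(\mathsf{ch}(E),\mathbf a)\preceq_m(\mathsf{ch}(D),\mathbf a)$, and
* a match $h$ of $u$ in $\mathsf{ch}(E)$ with $\mathbf x\mapsto\mathbf a$ that sends each $v$ to a constant satisfying $p_{\pi(v)}$ and all concepts in $\lambda(\pi(v))$.

Call $\lambda$ *good* if every $(u,m)$ has a $\lambda$-realization.

The assignment with all sets empty is good. To see this, attach a copy of $p_{\pi(v)}$ to each variable $v$ of $u$. The result is a $k$-cover of $p$. By (P) and the definition of $X$, each $v$ is sent to a constant by some match of this cover in $\mathsf{ch}(D)$ with $\mathbf x\mapsto\mathbf a$. Lemma 7 now supplies the realization.

Fix a good $\lambda$ that is maximal under pointwise inclusion. For every $x\in X$ and $C\in\mathsf{sub}(\mathcal O)\setminus\lambda(x)$, maximality gives a pair $(u_{x,C},m_{x,C})$ such that each of its $\lambda$-realizations sends some variable over $x$ to a constant that violates $C$.

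Let $n\ge1$ bound the number of variables in a disjunct of $q_k$. Form the union, disjoint except for $\mathbf x$, of all $u_{x,C}$ and of all $k$-covers of $G$ with at most $n$ quantified variables, up to isomorphism. For each variable $v$ of this union and each atom of $G$ that contains $\pi(v)$, add a copy of that atom at $v$. Its other end is a new variable, unless that end is an answer variable. The result is a $k$-cover $u$ of $G$. Choose $m$ at least as large as $n$, $|\mathcal O|$ and all $m_{x,C}$, and fix a $\lambda$-realization $(E,h)$ of $(u,m)$.

For $x\in X$, let $V_x$ be the set of $h$-images of the variables over $x$. For an atom $\alpha=r(x,y)$ of $G$, let $V_\alpha$ be the set of pairs that are $h$-images of atoms over $\alpha$. These sets are non-empty. By the construction of $u$,
$$\bigcap_{b\in V_x}\mathsf{tp}(b)=\bigcap_{(b,b')\in V_\alpha}\mathsf{tp}(b)=\lambda(x),\qquad\bigcap_{(b,b')\in V_\alpha}\mathsf{tp}(b')=\lambda(y).\tag{3}$$
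The equality between $\lambda(x)$ and the first intersection holds for every $x\in X$.

***The database.*** For $x\in X$, let $(F_x,c_x)$ be an $m$-meet of the answers $V_x$ to the conjunction of $p_x$ and $\lambda(x)$. By (3), $c_x$ has type exactly $\lambda(x)$.

For $\alpha=r(x,y)$ in $G$, let $R_\alpha$ be the set of roles that hold in $\mathsf{ch}(E)$ on all pairs in $V_\alpha$. It is closed under the role inclusions. It also contains a visible role that implies $r$. To find one, take a $0$-meet of the answers $V_\alpha$ to $r(x,y)$. By (C2), its $r$-fact follows from a visible fact on the same pair, and the role of that fact belongs to $R_\alpha$.

Let $F$ be the disjoint union of $D$ and all $F_x$, with the facts $s(c_x,c_y)$ added for all $\alpha=r(x,y)$ in $G$ and all visible $s\in R_\alpha$. Let $I$ be the disjoint union of $\mathsf{ch}(D)$ and all $\mathsf{ch}(F_x)$, with these facts added for all $s\in R_\alpha$.

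The added facts are compatible. If $C\in\lambda(y)$ and $\exists s.C\in\mathsf{sub}(\mathcal O)$, then all first components of $V_\alpha$ satisfy $\exists s.C$, so $\exists s.C\in\lambda(x)$ by (3). The other direction is symmetric. Thus $I$ is a model of $\mathcal O$ that contains $F$.

By construction, $p$ has a match in $\mathsf{ch}(F)$ that sends each $x\in X$ to $c_x$. The CQ $p$ arose from a disjunct of the query by merging variables, so the image $\mathbf c$ of $\mathbf x$ belongs to $Q(F)$. Hence some disjunct $t$ of $q_k$ has a match $f$ in $I$ with answer $\mathbf c$.

***Transferring the match.*** The components of $t$ that $f$ sends into the summand $\mathsf{ch}(D)$ are Boolean and already hold on $D$. We may ignore them. Partition the remaining variables into *cells*. For quantified $x\in X$, the cells over $x$ are the connected components of $f^{-1}(\mathsf{ch}(F_x))$. For an answer variable $x$, this whole preimage is one cell, which we identify with $x$.

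An atom of $t$ between different cells is mapped to an added fact, which stems from some atom $\alpha$ of $G$. Join the two cells by a copy of $\alpha$. The result is a $k$-cover of $G$, because its graph on the quantified variables is a minor of that of $t$. It has at most $n$ quantified variables, so it is a part of $u$. In particular, each cell $K$ over $x$ has a value $h(K)\in V_x$.

We have $(\mathsf{ch}(F_x),c_x)\preceq_m(\mathsf{ch}(E),h(K))$. So $f(K)\cup\{c_x\}$ maps to $\mathsf{ch}(E)$ with $c_x\mapsto h(K)$. Composing $f$ with these maps, cell by cell, preserves the atoms within cells. It also preserves the atoms between cells, since every role in $R_\alpha$ holds on every pair in $V_\alpha$. Thus $\mathbf a\in t(E)$. Finally, $m\ge n$ gives $\mathbf a\in t(D)\subseteq Q(D)$. This completes the proof of Point 2 of Theorem 3. ∎

## VI. Dealing with Inverse Roles

With inverse roles in conclusions, mapping a query into a single anonymous tree can itself be hard. We show that for convex specifications with a bounded ontology, one finite CSP accounts for all remaining difficulty. Fix a specification with $\mathcal O$ bounded, and $d$ as in (B1) and (B2).

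### A. The Template

Let $\mathfrak D$ be the database whose constants are the types of constants in consistent databases. Its facts are the images under $a\mapsto\mathsf{tp}(a)$ of the facts over $\mathsf{sig}(\mathcal O)$ in such databases. One finite disjoint union realizes all these types and facts. Identifying its constants of equal type shows, by (C4), that $\mathfrak D$ is consistent and that each constant $\tau$ has type $\tau$.

The *template* $\mathfrak B$ is $\mathsf{ch}_d(\mathfrak D)$, expanded by a unary relation $K$ for the set of constants and a unary relation $K_\tau=\{\tau\}$ for each constant $\tau$. By (B1), (C2) and (C3), the $\mathsf{sig}(\mathcal O)$-part of every chase maps to $\mathfrak B$ by a homomorphism that sends each constant to its type.

Consequently, one call to $\mathrm{CSP}(\mathfrak B)$ decides whether a CQ has a match, in some chase, that sends given variables to constants, some of them with given types. These requirements are expressed by $K$ and the $K_\tau$. Atoms with symbols outside $\mathcal O$ are replaced by $K$ on their variables, since all facts over those symbols can be added to $\mathfrak D$.

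**Lemma 8.** *$\mathrm{CSP}(\mathfrak B)$ has a switch.*

**Proof.** Treat $K$ and the $K_\tau$ as fresh concept names. For an instance $J$, let $q_J$ be $J$ with all concepts of $\tau$ added at every variable in $K_\tau$. Let $\mathit{err}$ be the union of all $\exists x\,(K_\tau(x)\wedge C(x))$ with $C\in\mathsf{sub}(\mathcal O)\setminus\tau$. To make it non-empty, add $\exists x\,N(x)$ for a fresh $N$. Put $q_*=q_{\mathfrak B}$.

If $J\to\mathfrak B$, then $q_J\to q_*$. A match of $q_J$ in a chase where $\mathit{err}$ fails sends $K$ to constants and $K_\tau$ to constants of type exactly $\tau$, so it yields $J\to\mathfrak B$. On $\mathfrak D$ expanded by $K$ and the $K_\tau$, the query $q_*$ holds and $\mathit{err}$ fails. ∎

### B. Computing a Canonical Database

**Lemma 9.** *Assume convexity. Given a rooted CQ $p(\mathbf x)$, a polynomial-time algorithm with oracle $\mathrm{CSP}(\mathfrak B)$ either reports correctly that $p$ has no answer on any consistent database, or outputs a consistent $F$ and $\mathbf c\in p(F)$ such that $(F,\mathbf c)\to(\mathsf{ch}(D),\mathbf a)$ whenever $\mathbf a\in p(D)$.*

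**Proof.** *Trimming.* Take a match of a rooted CQ with $n$ variables in $\mathsf{ch}(E)$, whose answer is a tuple $\mathbf c$ of constants. Keep only the constants whose trees meet the image, the facts among them, and for each of them a subdatabase as in (B2). By (C3) the match survives, unchanged on the variables sent to constants. The trimmed database has at most $dn$ constants, all connected to $\mathbf c$. For $m\ge dn$, the relation $(\mathsf{ch}(E),\mathbf c)\preceq_m(J,\mathbf a)$ therefore yields a homomorphism from the trimmed database to $J$ with $\mathbf c\mapsto\mathbf a$. Its image lies in the components of $\mathbf a$.

*Elementary queries.* Let $e$ be a query $C(x)$ with $C\in\mathsf{sub}(\mathcal O)$, or $r(x,y)$ with $r\in\mathsf{sig}(\mathcal O)$, that has an answer on some consistent database. By trimming, each answer to $e$ is witnessed by one of finitely many databases over $\mathsf{sig}(\mathcal O)$. Take an $m$-meet of these witnesses in their disjoint union, for large $m$, and trim it. This gives a pair $(F_e,\mathbf c_e)$ as required by the lemma for $e$. The finitely many pairs are built into the algorithm.

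*Choosing the constants.* Use the oracle to check that $p$ has an answer somewhere. For a set $X$ of variables, an *$X$-match* is a match of $p$, in any chase, that sends $X$ to constants. We maintain the following invariant.

> (∗) Whenever $\mathbf a\in p(D)$, there are an $X$-match $h$ in some $\mathsf{ch}(E)$ and a homomorphism $(E,h(\mathbf x))\to(\mathsf{ch}(D),\mathbf a)$.

Initially, $X$ consists of $\mathbf x$ and the variables of the atoms with symbols outside $\mathcal O$. Then (∗) holds with $E=D$.

Call a binary atom *confined* if no $X$-match sends both its variables to constants. The oracle decides this. Call the classes of variables connected by confined atoms *clusters*. Every $X$-match sends each cluster into a single tree.

Suppose that $r(z,z')$ is an atom that is not confined, with $r$ a role, that the cluster of $z$ meets $X$, and that $\{z,z'\}\not\subseteq X$. We add $z$ and $z'$ to $X$. To see that (∗) is preserved, take $E$ and $h$ from (∗). Take also a database $E_1$ with an $X$-match that sends $z,z'$ to constants. Apply Lemma 2 in $E\uplus E_1$, with $X$ as the answer variables and $h(X)$ as the answer, and trim. The resulting database has an $(X\cup\{z,z'\})$-match. It maps into $\mathsf{ch}(E)$, sending the image of each $x\in X$ to $h(x)$, and hence into $\mathsf{ch}(D)$ as required.

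Repeat this step, recomputing the clusters, as long as it applies. At the end, the union of the clusters that meet $X$ is closed under adjacency. Since $p$ is rooted, every cluster meets $X$, and every binary atom is confined or lies within $X$.

*Choosing the types.* For $x\in X$, let $\lambda(x)$ be the intersection of the types that $x$ receives in $X$-matches. The oracle computes it. Take one $X$-match for each $x$ and each type that it can receive. An $|\mathcal O|$-meet of these, with $X$ as the answer variables, gives an $X$-match $g$ in which every $x\in X$ has type exactly $\lambda(x)$.

Let $p'$ be the restriction of $p$ to $X$, with variables in the same cluster merged and the concepts in $\lambda(x)$ added at each $x$. Every $X$-match yields a match of $p'$. Conversely, let $f$ be a match of $p'$ in a chase that sends $X$ to constants. The match $g$ sends the cluster of $x$ into a tree whose root has type $\lambda(x)$. By (C3), this tree maps into the tree of $f(x)$. So $f$ extends to a match of $p$.

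*The database.* Obtain $F$ from $p'$ by replacing each concept and each atom $e$ over $\mathsf{sig}(\mathcal O)$ with a copy of $F_e$, identifying $\mathbf c_e$ with the variables concerned. Let $\mathbf c$ be the image of $\mathbf x$. Every $X$-match in a chase $\mathsf{ch}(E)$ extends to a homomorphism $F\to\mathsf{ch}(E)$. So $F$ is consistent, and (∗) gives the required homomorphisms. Finally, $p'$ holds on $F$ with $X$ sent to constants, so $\mathbf c\in p(F)$. ∎

**Proof of Theorem 3, Point 3.** Split each disjunct of the query into its rooted part and its Boolean connected components. For each Boolean component, fix a variable $y$. Form all rooted CQs obtained by making $y$ an answer variable, or by joining a new answer variable to $y$ with a path of at most $d$ atoms over $\mathsf{sig}(\mathcal O)$. There are constantly many such *variants*. By (B1), the component holds on $D$ iff some variant has an answer on $D$.

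Apply Lemma 9 to all non-empty rooted parts and all variants. The resulting databases form the preprocessed query, which has polynomial size.

Given $D$ and $\mathbf a$, accept if $D$ is inconsistent. Otherwise compute $\mathsf{ch}_d(D)$, which takes polynomial time for fixed $\mathcal O$. Accept if, for some disjunct, both of the following hold:

* its rooted part is empty, or yielded a pair $(F,\mathbf c)$ that has a $k$-strategy on $(\mathsf{ch}_d(D),\mathbf a)$;
* for each Boolean component, the database of some variant, viewed as a Boolean CQ, has a $k$-strategy on $\mathsf{ch}_d(D)$.

By Lemma 9 and (B1), every answer is accepted. Conversely, let $F^+$ be the disjoint union of the databases that lead to acceptance. Then $\mathbf c\in Q(F^+)$. By Points 1 and 4 of Theorem 1, $\mathbf c$ is an answer on a $k$-cover of $(F^+,\mathbf c)$. Applying (P) to each summand maps this cover to $\mathsf{ch}(D)$ with $\mathbf c\mapsto\mathbf a$. By (C1), $\mathbf a\in Q(D)$.

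So evaluation is tractable after preprocessing, and it Turing reduces to $\mathrm{CSP}(\mathfrak B)$ for every $k$. Lemmas 3 and 8 give the converse reduction for large $k$, and NP-universality when $\mathrm{CSP}(\mathfrak B)$ is NP-hard. The theorem of Bulatov and Zhuk completes the proof. ∎

### C. Every CSP Arises

**Proposition 2.** *For every finite structure $\mathfrak A$ there is a convex specification with a bounded ontology such that $\mathrm{CSP}(\mathfrak B)$ and $\mathrm{CSP}(\mathfrak A)$ are polynomial-time equivalent.*

**Proof.** Every finite-domain CSP is polynomial-time equivalent to that of a digraph [12]. Passing to the core and adding all singleton unary relations preserves the complexity [8]. So let $\mathfrak A$ be a digraph with singletons, with vertex set $V$ and edges $(a_1,b_1),\dots,(a_n,b_n)$, where we may assume $n\ge1$.

*A tree.* Start with a star whose center is the root and whose leaves are $V$. For each $i$, put $\ell_i=2(n+i)$. Attach a new path of length $\ell_i$ at $a_i$ and one of length $10n-\ell_i$ at $b_i$. Call the resulting tree $T$.

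Let $W_i$ be the walk that goes from $a_i$ to the end of its first path and back, through the center to $b_i$, and to the end of its second path and back. All these walks have length $L=20n+2$. Equip $T$ with all singletons and with the relations
$$e_t=\{(W_i(t-1),W_i(t)):i\in[n]\},\qquad1\le t\le L.$$

For $0<t<L$, put $S_t=\{W_i(t):i\in[n]\}$. Within this range, $W_i$ is in the star only at times $2\ell_i$, $2\ell_i+1$ and $2\ell_i+2$. So $S_t$ has $n$ elements, at most one of them in the star.

Suppose that $t\ne t'$ and that $S_t$ and $S_{t'}$ share a node. If the node is on the first path of $W_i$, then $t+t'=2\ell_i\le8n$. If it is in the star, then $8n+8\le t+t'\le16n+4$. If it is on the second path of $W_i$, then $t+t'=2\ell_i+2+L>24n$. Hence any two of the sets $V,S_1,\dots,S_{L-1}$ share at most one node.

*Equivalence.* The edge relation of $\mathfrak A$ is the composition of $e_1,\dots,e_L$, so $\mathrm{CSP}(\mathfrak A)$ reduces to $\mathrm{CSP}(T)$. Conversely, each binary atom in an instance of $\mathrm{CSP}(T)$ places each of its variables in one of the above sets. A variable placed in two sets has at most one possible value. Reject if it has none, and otherwise split it into copies with that fixed value, one for each set. A variable ranging over $S_t$ now stands for an edge of $\mathfrak A$ and can be replaced by two adjacent variables. The $e_t$-atoms become equalities, and fixed values become singletons.

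*The specification.* Take a concept name $N_v$ for each node and a role name $r_v$ for each non-root node. The ontology contains $A\sqsubseteq N_{\rm root}$, and $N_u\sqsubseteq\exists r_v.N_v$ whenever $u$ is the parent of $v$. It also contains $r_v\sqsubseteq e_t$ if $(u,v)\in e_t$, and $r_v\sqsubseteq e_t^-$ if $(v,u)\in e_t$. Hide all its symbols except $A$.

The chase attaches a copy of $T$ to each constant in $A$, so the ontology is bounded. The template is $T$ plus one isolated point. Its additional relations are unary or consist of a single pair, and on $T$ they are expressible by singletons. So its CSP is equivalent to $\mathrm{CSP}(T)$.

For convexity, let $p(\mathbf x)$ have an answer on $D$. Call a variable *exposed* if it is an answer variable or occurs in a visible atom. A match for an answer sends exposed variables to constants, and it sends each connected component of the hidden atoms into one copy of $T$. Let $E$ consist of the exposed variables and the visible atoms. For each hidden component, merge its exposed variables into one constant labelled $A$, using a new constant if there are none. Then $\mathbf x\in p(E)$, and $(E,\mathbf x)\to(D,\mathbf a)$ for every $\mathbf a\in p(D)$. If $p$ implies $q_0\vee q_1$, a UCQ $q_i$ with $\mathbf x\in q_i(E)$ therefore covers all of $p(D)$. ∎

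## VII. Conclusion

For $\mathcal{ELH}^{dr}_\bot$ and for flat ontologies, convexity is exactly the condition under which all tree-like classes of UCQs can be evaluated in polynomial time, unless P = NP. For a fixed bounded ontology, the only further condition is the tractability of one finite CSP.

Three questions remain. First, we have not shown that convexity is decidable. Second, the general lower bound uses unions. Theorem 2 shows that single CQs can be hard, but it does not classify the specifications for which they are. Third, convex specifications with arbitrary $\mathcal{ELHI}_\bot$-ontologies are not classified. Infinite depth is a separate source of hardness there, since a fixed DL-Lite ontology can make tree-shaped CQs NP-hard even when nothing is hidden [4].

## References

[1] P. Barceló, C. Feier, C. Lutz, A. Pieris. When is ontology-mediated querying efficient? *LICS*, 2019. Revised version: arXiv:2003.07800.

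[2] P. Barceló, V. Dalmau, C. Feier, C. Lutz, A. Pieris. The limits of efficiency for open- and closed-world query evaluation under guarded TGDs. *PODS*, 2020.

[3] P. Barceló, G. Gottlob, A. Pieris. Semantic acyclicity under constraints. *PODS*, 2016.

[4] M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, V. Ryzhikov, M. Zakharyaschev. The complexity of ontology-based data access with OWL 2 QL and bounded treewidth queries. *PODS*, 2017.

[5] M. Bienvenu, M. Ortiz, M. Šimkus, G. Xiao. Tractable queries for lightweight description logics. *IJCAI*, 2013.

[6] M. Bodirsky, J. Bulín, F. Starke, M. Wernthaler. The smallest hard trees. *Constraints*, 2023.

[7] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[8] A. Bulatov, P. Jeavons, A. Krokhin. Classifying the complexity of constraints using finite algebras. *SIAM J. Comput.*, 2005.

[9] M. Cadoli, F. Donini, P. Liberatore, M. Schaerf. Preprocessing of intractable problems. *Inf. Comput.*, 2002.

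[10] H. Chen. On the complexity of existential positive queries. *ACM Trans. Comput. Log.*, 2014.

[11] V. Dalmau, P. Kolaitis, M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*, 2002.

[12] T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.*, 1998.

[13] C. Feier. Characterising fixed parameter tractability of query evaluation over guarded TGDs. arXiv:2101.11727, 2021.

[14] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.

[15] W. Gutjahr, E. Welzl, G. Woeginger. Polynomial graph-colorings. *Discrete Appl. Math.*, 1992.

[16] R. Ladner. On the structure of polynomial time reducibility. *J. ACM*, 1975.

[17] C. Lutz, I. Seylan, F. Wolter. The data complexity of ontology-mediated queries with closed predicates. *Log. Methods Comput. Sci.*, 2019.

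[18] C. Lutz, D. Toman, F. Wolter. Conjunctive query answering in the description logic EL using a relational database system. *IJCAI*, 2009.

[19] C. Lutz, F. Wolter. The data complexity of description logic ontologies. *Log. Methods Comput. Sci.*, 2017.

[20] Y. Sagiv, M. Yannakakis. Equivalences among relational expressions with the union and difference operators. *J. ACM*, 1980.

[21] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[22] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM*, 2020.
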